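# Turning the Sketch: Instance-Wise Iteration Bounds for Dense CCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered Compositional Embeddings (CCE) learn a table by repeatedly refitting it together with $k$ fresh random columns. For the dense least squares version, Tsang and Ahle show that $O(\tau\|\Sigma^{-1}\|\log(1/\varepsilon)/k)$ iterations suffice, where $\Sigma=X^\top X$ and $\tau=\operatorname{tr}\Sigma$. We show how far this can be improved. Let $Q$ project away from the column space of the solution, and put $\chi=\|\Sigma^{-1}Q\|$ and $\psi=\|Q\Sigma^{-1}Q\|$.

Suppose that $\chi/\psi\to\infty$ and that the stable rank of $X$ exceeds the number of trained parameters by more than a logarithmic factor. On *every* such sequence of instances, Dense CCE needs $(\pi/2-o(1))\tau\chi/k$ iterations to get well below an explicit error level. Conversely, $O\big(\frac\tau k(\chi+\psi\log\frac{\|\Sigma^{-1}\|}{\chi\varepsilon})\big)$ iterations suffice on every full-rank instance with at least twofold compression. For one output column, the constant $\pi/2$ in the lower bound is exact whenever the second term is negligible. On a simple family with dimension $d$ and condition number $\kappa$, the count is $(\pi/2+o(1))d\kappa/k$, against the earlier bound of about $d\kappa^2\log(1/\varepsilon)/k$.

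## 1 Introduction

Embedding tables in recommendation models are often too large to train directly. Tsang and Ahle (2023) write the table as a product $HM$ and train only the small factor $M$. From time to time they rebuild $H$ from the current table and a new random sketch. Their theory concerns Dense CCE, a version for least squares that keeps the current table exactly.

Their proof freezes the coefficient of the current table at the identity and optimizes only over the new columns. The algorithm itself optimizes over both. They observe experimentally that this can matter, but their bound does not reflect it. We show that it changes the dependence on the condition number.

Once the old table may be remixed, the state of the algorithm is a subspace. It starts almost perpendicular to the column space of the solution, so it must turn through a right angle. We prove a limit on how fast it can turn. The running time then has two parts: a *wait* for the quarter turn, and linear convergence at a *rate* that can be independent of the smallest singular values of $X$.

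*Where is the difficulty?* The frozen iteration is linear, so its expected error can be computed and gives a lower bound. The real iteration is nonlinear. Its rescaling step amplifies whatever the table already contains, including old noise. A lower bound must rule out lucky amplification over a number of iterations that is not bounded in terms of the dimension.

Our contributions are as follows.

- We prove a lower bound of $(\pi/2-o(1))\tau\chi/k$ iterations for all instances with large stable rank and $\chi\gg\psi$ (Theorem 3.1).
- We prove an upper bound with wait $O(\frac\tau k(\chi+\psi\log(\|\Sigma^{-1}\|/\chi)))$ and rate $\Omega(k/(\tau\psi))$. It needs no stable rank assumption (Theorem 3.2).
- We show that the constant $\pi/2$ is attained for one output column when the term $\chi$ dominates (Theorem 3.3).
- We show that, for large stable rank, the rate is optimal in mean up to a constant on every instance (Proposition 3.4).

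## 2 Background and Related Work

We cover only work on the least squares iteration. For table compression in general, see Tsang and Ahle (2023).

**Sketch-and-project.** The frozen iteration is a Gaussian sketch-and-project method (Gower and Richtárik, 2015). Its worst-case contraction is the smallest eigenvalue of an expected projection. Dereziński and Rebrova (2024) give sharp estimates of this eigenvalue and show that a block of $k$ columns removes the effect of the *largest* singular values. Their rate remains proportional to $\sigma_{\min}^2(X)$. Theorem 3.2 keeps their gain, up to a constant factor in $k$, and improves the other end of the spectrum too.

**Acceleration and deflation.** Momentum reduces the dependence to the first power of $1/\sigma_{\min}(X)$, which still multiplies $\log(1/\varepsilon)$ (Dereziński et al., 2025). Block and deflated conjugate gradients can remove small eigenvalues (O'Leary, 1980; Nicolaides, 1987). Our $1/\psi$ is the smallest eigenvalue left after deflating by the solution. Our lower bounds concern Dense CCE and do not apply to these solvers.

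**Random Rayleigh–Ritz.** With one output column, Dense CCE maximizes $(Y^\top Xt)^2/\|Xt\|^2$ over the span of the iterate and random directions. Bresch et al. (2025) study such iterations for general Rayleigh quotients, and Bresch and Melnyk (2026) prove global linear convergence under a spectral gap. We know of no earlier instance-wise lower bound on the wait.

**Techniques.** Our log-determinant potential follows Zhang and Balzano (2016). The shifted inverses in the upper bound follow the barrier method (Batson et al., 2012; Srivastava and Vershynin, 2013). Taking updates perpendicular to the iterate is familiar from scale-invariant training (Arora et al., 2019).

## 3 The Wait and the Rate

Let $X\in\mathbb R^{n\times d}$ have singular values $\sigma_1\ge\dots\ge\sigma_d>0$, let $Y\in\mathbb R^{n\times r}$, and let $T^*$ minimize $\|XT-Y\|_F$. Our $d$ and $r$ are the $d_1$ and $d_2$ of Tsang and Ahle. **Throughout, $T^*$ has rank $r$ and $k+r\le d/2$.** Arithmetic is exact, and $\|\cdot\|$ is the Euclidean or operator norm.

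> **Algorithm 1: Dense CCE** (Tsang and Ahle, 2023). Set $T_0=0$. For $i=0,1,\dots$:
>
> 1. Draw $G\in\mathbb R^{d\times k}$ with independent $N(0,1)$ entries and set $H=[T_i\mid G]$.
> 2. Choose $M$ to minimize $\|XHM-Y\|_F$ and set $T_{i+1}=HM$.

We measure progress by the nonincreasing relative error
$$\varepsilon_i=\max_{w\ne0}\frac{\|X(T_i-T^*)w\|^2}{\|XT^*w\|^2},\qquad N(\varepsilon)=\min\{i:\varepsilon_i\le\varepsilon\}\quad(0<\varepsilon<1).$$
The excess loss lies between $\varepsilon_i\sigma_{\min}^2(XT^*)$ and $\varepsilon_i\|XT^*\|_F^2$. These coincide when $r=1$.

Put $\Sigma=X^\top X$ and $\tau=\|X\|_F^2$. Let $Q$ be the orthogonal projector onto $\operatorname{col}(T^*)^\perp$, and define
$$\lambda=\|\Sigma^{-1}\|,\qquad\chi=\|\Sigma^{-1}Q\|,\qquad\psi=\|Q\Sigma^{-1}Q\|.$$
Then $\psi\le\chi\le\sqrt{\psi\lambda}\le\lambda$. The bound of Tsang and Ahle corresponds to $(\tau\lambda/k)\log(1/\varepsilon)$ iterations.

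Choose a unit vector $z\perp\operatorname{col}(T^*)$ with $\|\Sigma^{-1}z\|=\chi$, and set
$$v=\frac{\Sigma^{-1}z}{\chi},\qquad \varepsilon_*=\frac{\sigma_d^2}{\|X(I-Q)v\|^2}\ \ge\ \frac{\sigma_d^2}{\sigma_1^2},\qquad h=\frac{k}{\tau\chi}.$$
Let $\mu\ge\sigma_d^2$ be the minimum of $\|X^\top u\|^2$ over unit vectors $u\in\operatorname{col}(XT^*)$.

Asymptotic statements refer to an arbitrary sequence of instances $(X,Y,k)$, and $o_P(1)$ denotes a term tending to zero in probability. We use two assumptions:
$$\text{(A)}\quad (k+r)\,r\log\frac{2\tau}{\mu}=o\Big(\frac{\tau}{\sigma_1^2}\Big),\qquad\qquad\text{(B)}\quad\psi=o(\chi).$$
In (A), $(k+r)r$ is the number of entries of $M$, and $\tau/\sigma_1^2$ is the stable rank.

**Theorem 3.1 (Lower bound).** *Assume (A) and (B). Uniformly over $i$ with $ih\le\pi/2$, some vector of $\operatorname{col}(T^*)$ makes an angle of at least $\pi/2-ih-o_P(1)$ with $\operatorname{col}(T_i)$, and*
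$$\varepsilon_i\ge\big(\cos^2(ih)-o_P(1)\big)\,\varepsilon_*.$$
*In particular, if $\varepsilon=o(\varepsilon_*)$, then*
$$N(\varepsilon)\ge\Big(\frac\pi2-o_P(1)\Big)\frac{\tau\chi}{k}.$$

Below, $C$ and $c$ denote positive absolute constants, and $\tau_k=\sum_{j>k/8}\sigma_j^2\le\tau$.

**Theorem 3.2 (Upper bound).** *On every instance, $\Pr[\varepsilon_i>\varepsilon]\le2e^{-ci}$ whenever*
$$i\ge C\,\frac{\tau_k}{k}\Big(\chi+\psi\log\frac{\lambda}{\chi\varepsilon}\Big).$$
*Consequently, $\mathbb E\,\varepsilon_i\le3\exp(-cki/(\tau_k\psi))$ for all $i\ge C\frac{\tau_k}{k}(\chi+\psi\log\frac\lambda\chi)$.*

Since $\chi+\psi\log(\lambda/\chi)\le\lambda$, for $\varepsilon\le1/2$ this is never worse than the earlier bound by more than a constant factor.

**Theorem 3.3 (Exact constant).** *Let $r=1$ and assume (A). If $\varepsilon=o(\varepsilon_*)$ and $\psi\log\frac{2\lambda}{\chi\varepsilon}=o(\chi)$, then*
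$$N(\varepsilon)=\Big(\frac\pi2+o_P(1)\Big)\frac{\tau\chi}{k}.$$

**Proposition 3.4 (Optimal rate).** *On every instance with $\tau\ge C(k+r)\sigma_1^2$,*
$$\liminf_{i\to\infty}\,(\mathbb E\,\varepsilon_i)^{1/i}\ge1-\frac{Ck}{\tau\psi}.$$

For large stable rank, the exponent of Tsang and Ahle is therefore tight up to a constant exactly when $\psi$ is comparable to $\lambda$. This happens, for example, when $\sigma_d$ has multiplicity greater than $r$.

The proofs are in the Appendix. The lower bound starts from the identity
$$v^\top X^\top(Y-XT)=-z^\top T/\chi.$$
It says that the gradient along $v$ is at most $1/\chi$ times the size of the table, however large the residual is. Yet under (B), $v$ almost lies in $\operatorname{col}(T^*)$, so the algorithm has to reach it.

## 4 Examples

**A square-root speedup.** Let $X=\operatorname{diag}(1,\dots,1,1/\kappa)$ and $Y=e_1+e_d$, with $\kappa\to\infty$ and $k\log d=o(d)$. Then $T^*=e_1+\kappa e_d$, and $z$ is proportional to $\kappa e_1-e_d$. Hence
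$$\lambda=\kappa^2,\qquad\chi=\kappa,\qquad\psi\le2,\qquad\mu\ge\tfrac12,\qquad\varepsilon_*\to\tfrac12.$$
Whenever $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\kappa)$, Theorem 3.3 gives
$$N(\varepsilon)=\Big(\frac\pi2+o_P(1)\Big)\frac{d\kappa}{k}.$$
The frozen iteration is much slower here. By Lemma A.2(d) with $P=0$, the expected last coordinate of its residual is at least $(1-Ck/(d\kappa^2))^i$. It therefore needs $\Omega(d\kappa^2\log(1/\varepsilon)/k)$ iterations to reach mean error $\varepsilon$.

**The logarithm in the wait is needed.** Keep this $X$ and take $Y=e_d$, so that $\chi=\psi=1$. Theorem 3.2 gives constant error after $O(\frac dk\log\kappa)$ iterations, although the target lies along the worst singular vector.

For a matching bound, put $K_i=\|XT_i\|^2=1-\varepsilon_i$. The gradient $X^\top(Y-XT_i)$ has norm at most $1/\kappa+\sqrt{K_i}$. By (1) and Lemma A.2, the expected increase of $K_i$ is at most $C\frac kd(\kappa^{-2}+K_i)$. Thus $\mathbb EK_i\le\kappa^{-2}(1+Ck/d)^i$, and $\Omega(\frac dk\log\kappa)$ iterations are necessary.

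**Gaussian targets.** Let $X$ be arbitrary and $Y$ standard Gaussian with $r\ge4$. Then $\sqrt\psi=\|QX^+\|$ is the error of a randomized range finder applied to $X^+$. With $q=\lfloor r/2\rfloor$, inequality (7) gives
$$\mathbb E\sqrt\psi\le\frac{C}{\sigma_{d-q}}+C\Big(\frac1r\sum_{j\le d-q}\sigma_j^{-2}\Big)^{1/2}.$$
The $q$ smallest singular values do not appear. They affect the bound on the wait only through $\chi+\psi\log(\lambda/\chi)\le C\sqrt\psi/\sigma_d$.

## 5 Conclusion

For large stable rank, the single parameter $\|\Sigma^{-1}\|$ in the analysis of Dense CCE splits into two. The norm $\|Q\Sigma^{-1}Q\|$ determines the final rate. When $\|\Sigma^{-1}Q\|$ is larger by more than a logarithmic factor, it determines the wait.

For $r>1$, our bounds on that wait match only up to an absolute constant. We expect $\pi/2$ to be exact there too, but have not proved it. We also do not know how far (A) can be weakened. None of our results covers the sparse algorithm, whose clustering step does not preserve the current table.

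## References

- S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- J. Bresch, O. Melnyk. Stochastic Rayleigh–Ritz ascent: global linear convergence under a spectral gap. arXiv:2610.42071, 2026.
- J. Bresch, O. Melnyk, M. Schoen, G. Steidl. Stochastic zeroth-order method for computing generalized Rayleigh quotients. arXiv:2512.05520, 2025.
- M. Dereziński, D. Needell, E. Rebrova, J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673, 2025.
- M. Dereziński, E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM J. Math. Data Sci.*, 2024.
- R. Gower, P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 2015.
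- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- R. Nicolaides. Deflation of conjugate gradients with applications to boundary value problems. *SIAM J. Numer. Anal.*, 1987.
- D. O'Leary. The block conjugate gradient algorithm and related methods. *Linear Algebra Appl.*, 1980.
- N. Srivastava, R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 2013.
- H. L.-H. Tsang, T. D. Ahle. Clustering the sketch: dynamic compression for embedding tables. NeurIPS, 2023. arXiv:2210.05974.
- D. Zhang, L. Balzano. Global convergence of a Grassmannian gradient descent algorithm for subspace estimation. AISTATS, 2016.

## A Proof of the main theorem

We first normalize the problem for all the appendices. Projecting $Y$ onto $\operatorname{col}(X)$ does not change the iterates, so we take $X$ square and $Y=XT^*$. Multiplying $Y$ on the right by an invertible matrix does the same to every iterate, so we take $T^*=U$ with $U^\top U=I$. Finally, we scale $X$ and $Y$ so that $\|X\|=1$. All statements are invariant under these changes.

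Now $1\le\psi\le\chi$ and $\tau\le d$. Interlacing gives $\psi\ge\sigma_{d-r}^{-2}$, and hence
$$\tau\psi\ge\tau_k\psi\ge d/2\ge k+r.$$

Consider one iteration, from $T$ to $T'$. Let $\Pi$ and $P$ be the orthogonal projectors onto $\operatorname{col}(T)$ and $\operatorname{col}(XT)$. Define
$$R=Y-XT=(I-P)Y,\qquad K=T^\top\Sigma T,\qquad Z=(I-P)XG,\qquad W=(Z^\top Z)^{-1}.$$
The least squares step is
$$XT'=XT+Z\Xi,\qquad\Xi=Z^+R=WG^\top X^\top R,\qquad K'=K+R^\top XGWG^\top X^\top R.\tag{1}$$

We track the overlap $p_i=\|\Pi_iv\|^2$. The theorem reduces to the following lemma, which we prove afterwards.

**Lemma A.1.** *Assume (A) and (B), and let $i_0=\lceil r/k\rceil$. Then $\max_{i\le i_0}p_i=o_P(1)$. There are random variables $\omega_l\ge0$ such that, uniformly over $i_0\le j\le i\le2/h$,*
$$p_i-p_j=-2h\sum_{l=j}^{i-1}z^\top\Pi_lv-\sum_{l=j}^{i-1}\omega_l+o_P(1).\tag{2}$$
*If $r=1$, then with probability $1-o(1)$ every iteration $l\ge1$ satisfies $\omega_l\le4\|G\|^2\|\Xi\|^2/\|T_l\|^2$.*

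*Proof of Theorem 3.1.* We have $\|Qv\|\le\psi/\chi=o(1)$. Therefore
$$|z^\top\Pi_lv|\le\|(\Pi_l-p_lI)v\|+|z^\top v|\le\sqrt{p_l(1-p_l)}+o(1).$$
Fix $\eta>0$ and let $f(x)=2\sqrt{\max\{x(1-x),\eta\}}$, which is bounded and Lipschitz. By (2),
$$p_i\le p_j+h\sum_{l=j}^{i-1}f(p_l)+o_P(1).$$

Let $\beta$ solve $\beta'=f(\beta)$ with $\beta(0)=0$, and put $w_i=p_i-\beta(ih)$. Since $h\to0$,
$$w_i\le w_j+C_\eta h\sum_{l=j}^{i-1}|w_l|+o_P(1).$$
Take $j$ to be the last index in $[i_0,i]$ with $w_j\le0$, or $i_0$ if there is none. This gives $w_i^+\le C_\eta h\sum_{l<i}w_l^++o_P(1)$ for the positive parts. Gronwall's inequality yields $\max_iw_i^+=o_P(1)$.

As $\eta\to0$, $\beta(t)\to\sin^2t$ uniformly on $[0,\pi/2]$. Hence $p_i\le\sin^2(ih)+o_P(1)$ uniformly for $ih\le\pi/2$.

The vector $v^*=UU^\top v$ is within $o(1)$ of $v$. Its distance from $\operatorname{col}(T_i)$ is thus at least $\cos(ih)-o_P(1)$, which proves the angle bound. Taking $w=U^\top v$ in the definition of $\varepsilon_i$ gives
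$$\varepsilon_i\ge\frac{\sigma_d^2\,\|T_iw-v^*\|^2}{\|Xv^*\|^2}\ge\big(\cos^2(ih)-o_P(1)\big)\varepsilon_*.$$
For the last claim, apply this at $i=\lfloor t/h\rfloor$ for each fixed $t<\pi/2$. ∎

*Proof of Lemma A.1.* The Gaussian estimates used here are collected in Lemma A.2.

**Step 1: the start.** While fewer than $r$ Gaussian columns have been drawn, their matrix of inner products with $X^\top Y$ almost surely has full row rank. The iterate then spans all of them. So $T_{i_0}$ is the least squares solution over the first $i_0k<k+r$ columns, and it has rank $r$. These columns span a uniformly random subspace, which gives $\mathbb E\max_{i\le i_0}p_i\le(k+r)/d=o(1)$.

Let $G_0$ consist of the first $r$ columns. Then
$$\det K_{i_0}\ge\frac{\det(Y^\top XG_0)^2}{\det(G_0^\top\Sigma G_0)}.$$
The numerator is distributed as $\det(Y^\top XX^\top Y)$ times a product of $r$ chi-squared variables, each with expected logarithm above $-2$. The denominator has expected logarithm at most $r\log\tau$, by the inequalities of Hadamard and Jensen. Also $Y^\top XX^\top Y\succeq\mu Y^\top Y\succeq\mu K_i$ for all $i$. So the expected total increase of $\log\det K_i$ after $i_0$ is at most $r\log(e^2\tau/\mu)$.

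**Step 2: an error budget.** For $i\ge i_0$, put
$$\delta_i=\|X^\top R_iK_i^{-1/2}\|_F,\qquad m_i=k\delta_i^2/\tau.$$
Use (1), Lemma A.2(c), and $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$. The conditional expected increase of $\log\det K_i$ is then at least $c\min(1,m_i)$. By Step 1 and (A),
$$\frac{k+r}{\tau}\sum_{i\ge i_0}\mathbb E\min(1,m_i)\le C\eta_0,\qquad\eta_0:=\frac{(k+r)r\log(2\tau/\mu)}{\tau}\to0.\tag{3}$$
This bound does not depend on the number of iterations. Call iteration $i$ *tame* if $m_i\le\eta_0^{-1/2}$. Tameness is determined before $G$ is drawn.

**Step 3: one rotation.** Condition on the past and drop the index $i$. Set
$$\tilde G=(I-\Pi)G,\quad J=(XT)^+X\tilde G,\quad\gamma=\tilde G^\top v,\quad a=\|\Xi K^{-1/2}\|,\quad b=\|K^{1/2}J\|.$$
Since $Z=X\tilde G-XTJ$, we have $T'=T(I-J\Xi)+\tilde G\Xi$. Let $O=T(T^\top T)^{-1/2}$ and $\hat\Xi=\Xi(T^\top T)^{-1/2}$. Because $K\preceq T^\top T$, we have $\|\hat\Xi\|\le a$.

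Suppose first that $ab\le1/2$. Then $\|\Xi J\|\le1/2$, so $I-J\Xi$ is invertible and
$$\operatorname{col}(T')=\operatorname{col}(O+\tilde GB),\qquad B=(I-\Xi J)^{-1}\hat\Xi.$$
Here $\|B\|\le2\|\hat\Xi\|$ and $\|B-\hat\Xi\|\le2a^2b$. Put $q=O^\top v+B^\top\gamma$. As $O^\top\tilde G=0$,
$$p'=q^\top(I+B^\top\tilde G^\top\tilde GB)^{-1}q.$$
Since $p'\le1$, the number $\omega=\|q\|^2-p'$ satisfies $0\le\omega\le\|\tilde GB\|^2\le4\|G\|^2\|\hat\Xi\|^2$. Expanding $\|q\|^2$, with $x=RT^+v$, gives
$$p'=p+2\gamma^\top Z^+x-\omega+\mathrm{err},\qquad|\mathrm{err}|\le4a^2(b+\|\gamma\|)^2.\tag{4}$$
If $ab>1/2$, then (4) holds with $\omega=0$, because
$$|p'-p-2\gamma^\top Z^+x|\le1+2a\|\gamma\|\le4a^2b^2+4a^2b\|\gamma\|.$$

We have $a\le\|W\|\,\|G^\top X^\top RK^{-1/2}\|_F$ and $b=\|PX\tilde G\|$. By Lemma A.2, the $L^4$ norm of $a$ is at most $C\sqrt k\,\delta/\tau$. Those of $b$ and $\|\gamma\|$ are at most $C\sqrt{k+r}$. Thus
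$$\mathbb E|\mathrm{err}|+\mathbb E(\gamma^\top Z^+x)^2\le C\,\frac{k+r}{\tau}\,m.\tag{5}$$

**Step 4: the drift.** Moving column $j$ of $G$ in direction $(I-\Pi)v$ moves column $j$ of $Z$ in direction $\bar v=(I-P)Xv$. The corresponding derivative of $(Z^+x)_j$ is
$$W_{jj}\,\bar v^\top(I-ZZ^+)x-(Z^+\bar v)_j(Z^+x)_j.$$
Gaussian integration by parts applies: the rank-deficient set has codimension at least two, so almost every line in this direction misses it, and Lemma A.2 gives integrability. Summing over $j$,
$$\mathbb E[\gamma^\top Z^+x]=\mathbb E[\operatorname{tr}W]\,\bar v^\top x-\mathbb E\big[\operatorname{tr}(W)\,\bar v^\top ZZ^+x+\langle Z^+\bar v,Z^+x\rangle\big].$$

In the first term, $\mathbb E\operatorname{tr}W=(1+o(1))k/\tau$ and
$$\bar v^\top x=v^\top\Sigma(U-T)T^+v=-z^\top\Pi v/\chi.$$
The second term has absolute value at most $(k+1)\,\mathbb E[\|W\|^2\|Z^\top\bar v\|\|Z^\top x\|]$. We have $\|X^\top\bar v\|^2\le\|Xv\|^2\le1/\chi$ and $\|X^\top x\|\le\delta$. So this term is at most $C(k/\tau)^2\delta/\sqrt\chi\le C(k/\tau)(h+m)$. Altogether,
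$$\mathbb E[2\gamma^\top Z^+x]=-2h\,z^\top\Pi v+o(h)+O(km/\tau).\tag{6}$$

**Step 5: summation.** In tame iterations, $m\le\eta_0^{-1/2}\min(1,m)$. By (3), the terms $\mathrm{err}$ in (4) and $O(km/\tau)$ in (6) have expected absolute sum $O(\sqrt{\eta_0})$ over these iterations. The centered terms $2\gamma^\top Z^+x$ form a martingale, whose total variance is $O(\sqrt{\eta_0})$ by (5). Doob's inequality makes its maximum $o_P(1)$. The $o(h)$ terms sum to $o(1)$.

In an iteration that is not tame, let $e$ be the squared norm of the projection of $v$ onto $\operatorname{col}(\tilde G)$. Then $p'\le p+e$. We may therefore redefine $\omega\ge0$ by
$$p'=p-2h\,z^\top\Pi v-\omega+(e+2h).$$
Here $\mathbb E(e+2h)\le k/(d-r)+2h\le Ck/\tau$. As $\min(1,m)=1$, these errors sum to $o_P(1)$ by (3). This proves (2).

Finally, let $r=1$. For all $i\ge1$ we have $\delta_i\le1+\|X^\top Y\|/\sqrt{K_1}$. The first Gaussian block gives $K_1\ge\|G^\top X^\top Y\|^2/\|XG\|^2$. Hence $\sup_{i\ge1}m_i$ is bounded in probability, and all these iterations are tame with probability $1-o(1)$. Step 3 then gives the bound on $\omega_l$. ∎

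### A.1 Technical lemmas

We use three results of Halko et al. (2011, Theorems 10.5 and 10.6, Proposition 10.4). Let $A$ have singular values $s_1\ge s_2\ge\cdots$. Let $P$ project onto $\operatorname{col}(A\Omega)$, where $\Omega$ is Gaussian with $q+p\le\operatorname{rank}A$ columns and $q,p\ge2$. With $t^2=\sum_{j>q}s_j^2$,
$$\mathbb E\|(I-P)A\|_F\le\sqrt{1+\tfrac q{p-1}}\;t,\qquad\mathbb E\|(I-P)A\|\le\Big(1+\sqrt{\tfrac q{p-1}}\Big)s_{q+1}+\frac{e\sqrt{q+p}}p\,t.\tag{7}$$
Also, if $\Omega$ is a $k\times(k+p)$ Gaussian matrix with $p\ge4$, then $\Pr[\|\Omega^+\|\ge xe\sqrt{k+p}/(p+1)]\le x^{-p}$ for $x\ge1$.

**Lemma A.2.** *Let $\|X\|=1$ and $\tau\ge C(k+r)$. Fix an orthogonal projector $P$ of rank at most $r+1$ and a matrix $A$ with $d$ rows. Put $Z=(I-P)XG$ and $W=(Z^\top Z)^{-1}$.*

*(a) The $L^8$ norm of $\|W\|$ is at most $C/\tau$, and $k/\tau\le\mathbb E\operatorname{tr}W\le k/(\tau-k-r-3)$.*

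*(b) The $L^8$ norms of $\|G^\top A\|_F$ and $\|G^\top A\|$ are at most $C\sqrt k\|A\|_F$ and $C(\|A\|_F+\sqrt k\|A\|)$, respectively.*

*(c) With probability at least $1/24$, $\operatorname{tr}(A^\top GWG^\top A)\ge ck\|A\|_F^2/\tau$.*

*(d) Suppose $\operatorname{rank}P\le r$, and $u$ is a unit eigenvector of $(I-P)XX^\top(I-P)$ with eigenvalue $\alpha>0$. Then $\mathbb E[ZZ^+]u=\nu u$ with $0\le\nu\le Ck\alpha/\tau$.*

*Proof.* (a) Write $Z^\top Z=\sum_ja_jg_jg_j^\top$ with independent standard Gaussians $g_j\in\mathbb R^k$. The weights satisfy $0\le a_j\le1$ and $\tau-r-1\le\sum_ja_j\le\tau$. Put $m=\lfloor\sum_ja_j\rfloor$. The weight vector dominates a convex combination of indicators of $m$-element sets.

The functions $\|S^{-1}\|^8$ and $\operatorname{tr}S^{-1}$ are convex and decreasing on positive definite matrices. Their expectations are therefore at most those for a Wishart matrix with $m$ degrees of freedom. The tail bound above and the inverse Wishart mean trace $k/(m-k-1)$ give the upper bounds. Jensen's inequality gives the lower bound.

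(b) These follow from Gaussian concentration and the standard estimate $\mathbb E\|G^\top A\|\le\|A\|_F+\sqrt k\|A\|$.

(c) The trace is at least $\|G^\top A\|_F^2/\|XG\|^2$. By Paley–Zygmund, the numerator is at least $k\|A\|_F^2/2$ with probability at least $1/12$. By (b), the denominator is at most $C\tau$ with probability at least $23/24$.

(d) The vector $Z^\top u\sim N(0,\alpha I)$ is independent of $Z_-=(I-P-uu^\top)XG$. Flipping its sign leaves $W$ unchanged, so $\mathbb E[Z_-WZ^\top u]=0$ and $u$ is an eigenvector. Since $W\preceq(Z_-^\top Z_-)^{-1}$, we get $\nu\le\alpha\,\mathbb E\operatorname{tr}(Z_-^\top Z_-)^{-1}$. Now apply (a). ∎

## B Proof of the upper bound

For any orthogonal projector $P$, let $R=(I-P)Y$ and $E=R^\top R$. When $E$ is invertible, define
$$V=X^\top RE^{-1},\qquad D=QV,\qquad L=Q\Sigma^{-1}U,\qquad S=E^{-1}-U^\top\Sigma^{-1}U.$$
Since $U^\top X^\top R=E$, we have $V=U+D$. Also $V^\top\Sigma^{-1}V=E^{-1}$. Expanding this gives
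$$S=L^\top D+D^\top L+D^\top\Sigma^{-1}D.\tag{8}$$
Consequently, every unit vector $w$ satisfies
$$\|Vw\|\ge1,\qquad|w^\top Sw|\le2\chi\|Vw\|+\psi\|Vw\|^2.\tag{9}$$
Always $S\succeq-\lambda I$. Moreover, $S\succeq(\lambda/\varepsilon)I$ implies $E\preceq\varepsilon Y^\top Y$, which is the desired accuracy.

*Proof of Theorem 3.2.* **Single steps.** Add the Gaussian columns to the search space one at a time. Reducing the space to $\operatorname{col}(T_{i+1})$ at the end of an iteration does not change $R$.

For a new column $g$, put $y=V^\top g$, $\zeta=\|(I-P)Xg\|^2$ and $\beta=\zeta-y^\top Ey$. The number $\beta$ is the squared distance from $Xg$ to $\operatorname{range}(P)+\operatorname{col}(Y)$. This subspace has dimension below $d$, so $\beta>0$ almost surely. We have $E'=E-Eyy^\top E/\zeta$. By Sherman–Morrison, $E'$ is invertible and
$$S'=S+yy^\top/\beta.$$

Call an iteration *good* if its first $\lfloor k/2\rfloor$ columns $G_1$ satisfy $\|(I-P_1)X\|_F^2\le12\tau_k$, where $P_1$ projects onto $\operatorname{col}(XG_1)$. Iterations are good independently, each with probability at least $1/2$. This is trivial for $k<8$. Otherwise it follows from (7) with $q=\lfloor k/4\rfloor$ and Markov's inequality.

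Call the remaining steps of a good iteration *usable*. With probability at least $1-e^{-i/8}$, the first $i$ iterations contain at least $ik/8$ usable steps. Condition on all the blocks $G_1$, and stop the process after iteration $i$. In each usable step, $g$ is still a fresh Gaussian and $\mathbb E\zeta\le12\tau_k$.

**Levels.** Define
$$s_0=-\lambda,\qquad\Delta_\ell=(|s_\ell|+\chi)/6,\qquad s_{\ell+1}=s_\ell+\Delta_\ell.$$
The widths $\Delta_\ell\ge\chi/6$ shrink geometrically until $s_\ell$ crosses zero, and then grow geometrically. So $s_\ell$ reaches $\lambda/\varepsilon$ after $n_0\le C\log(2\lambda/(\chi\varepsilon))$ levels, and $\sum_\ell\chi^2/\Delta_\ell\le C\chi$.

A step belongs to level $\ell$ if it starts with $s_\ell\le\lambda_{\min}(S)<s_{\ell+1}$. In that level put
$$A_\ell=S-(s_\ell-\Delta_\ell)I,\qquad F=\Delta_\ell A_\ell^{-1}.$$
The matrix $F$ decreases, and $1/2<\|F\|\le1$ at the start of each step of the level.

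**Large steps are few.** Call a step *large* if $\beta+y^\top A_\ell^{-1}y>2\zeta$. The shifts $s_\ell-\Delta_\ell$ increase with $\ell$. Hence $\Phi=\log\det A_0-\log\det A_\ell$, evaluated at the current $S$, is nonnegative. It is zero for $\ell=0$.

When the level advances by one, $A_\ell\preceq3A_{\ell+1}$, so $\Phi$ rises by at most $r\log3$. A step changes $\Phi$ by
$$\log\frac{\beta+y^\top A_0^{-1}y}{\beta+y^\top A_\ell^{-1}y}\le0.$$
The numerator is at most $\zeta$, because $A_0\succeq E^{-1}$. Each large step thus lowers $\Phi$ by at least $\log2$, and there are at most $2rn_0$ of them.

**Progress within a level.** Fix a $1/4$-net of the unit sphere in $\mathbb R^r$ with at most $9^r$ points. Say that a usable step *succeeds* for a net point $\xi$ if
$$|g^\top VF\xi|\ge\tfrac12\|VF\xi\|\quad\text{and}\quad\zeta\le120\tau_k.$$
This has conditional probability at least $0.6-0.1=1/2$.

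We have $\|F\|\le2\max_\xi\xi^\top F\xi$. As $F$ decreases, some net point $\xi$ satisfies $\xi^\top F\xi>1/4$ at the start of every step of the level. For this point put $w=F\xi$. Then $\|w\|\ge1/4$ and
$$w^\top A_\ell w=\Delta_\ell\,\xi^\top F\xi\le4\Delta_\ell\|w\|^2.$$
Thus $s=w^\top Sw/\|w\|^2$ lies in $[s_\ell,s_\ell+3\Delta_\ell]$, and $|s|+\chi\ge3\Delta_\ell$.

Write $t=\|Vw\|/\|w\|$. By (9), $3\Delta_\ell\le3\chi t+\psi t^2$. The AM–GM inequality turns this into $\Delta_\ell/t^2\le\chi^2/\Delta_\ell+\psi$. A success that is not large therefore lowers $\xi^\top F\xi$ by
$$\frac{(y^\top w)^2}{\Delta_\ell(\beta+y^\top A_\ell^{-1}y)}\ge\frac{c}{\tau_k(\chi^2/\Delta_\ell+\psi)}.$$
This can happen at most $C\tau_k(\chi^2/\Delta_\ell+\psi)$ times.

**Counting.** Let $u_\ell$ be the number of usable steps in level $\ell$. Set $u_\ell^*=u_\ell$ if some net point has fewer than $u_\ell/4$ successes there, and $u_\ell^*=0$ otherwise. The preceding bounds and $r\le\tau_k\psi$ give
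$$\sum_{\ell<n_0}u_\ell\le\sum_{\ell<n_0}u_\ell^*+C\tau_k(\chi+n_0\psi).$$
Conditionally on the history before level $\ell$, Hoeffding's inequality gives $\Pr[u_\ell^*=m]\le9^re^{-m/8}$ for $m\ge1$. Hence $\mathbb E\exp(\sum_\ell u_\ell^*/16)\le e^{Crn_0}$.

For $i$ as in the theorem, it follows that $\sum_\ell u_\ell<ik/8$ except with probability $e^{-cik}$. If at least $ik/8$ usable steps were available, all levels have then been completed. This proves the tail bound. For the expectation bound, take $\varepsilon=\exp(-cki/(\tau_k\psi))$ and use $\varepsilon_i\le1$ and $k\le\tau_k\psi$. ∎

## C Proof of the exact constant

*Proof of Theorem 3.3.* The hypotheses imply (B), so Theorem 3.1 gives the lower bound. For the upper bound we use the notation of Appendix B, in which $S$ and $E$ are now scalars. We count whole iterations $1\le i<N'$, where $N'=\min\{N(\varepsilon),\lfloor2/h\rfloor\}$.

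**Large gradients are rare.** By (1),
$$S'-S\ge u:=\frac{E-E'}{E^2}=V^\top GWG^\top V.$$
By Lemma A.2(c), $u\ge ck\|V\|^2/\tau$ with conditional probability at least $1/24$. So for any interval $\mathcal I$ of length $\Delta$,
$$\mathbb E\,\#\{i:S_i\in\mathcal I,\ \|V_i\|\ge m\}\le C\Big(1+\frac{\tau\Delta}{km^2}\Big).\tag{10}$$
Apply this to $|S|\le m\chi$, and then to the dyadic ranges $|S|\in[\Delta,2\Delta]$ up to $\lambda/\varepsilon$. In those ranges (9) gives $\Delta/\|V\|^2\le4\chi^2/\Delta+2\psi$. Summing, uniformly for $m\ge1$,
$$h\,\mathbb E\,\#\{i<N':\|V_i\|\ge m\}\le\frac Cm+\frac{C\psi}{\chi}\log\frac{2\lambda}{\chi\varepsilon}=\frac Cm+o(1).\tag{11}$$
Call an iteration *calm* if $\|V\|\le(\chi/\psi)^{1/4}$. All but $o_P(1/h)$ of the counted iterations are calm.

**The loss determines the angle.** From $T=U-E\Sigma^{-1}V$ and (8),
$$T/E=\tfrac12\big(S+D^\top\Sigma^{-1}D\big)U-L-Q\Sigma^{-1}D.\tag{12}$$
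Choose the sign of $z$ so that $v=U+o(1)$. Since $L^\top z=\chi U^\top v$ and $\|L\|\le\chi$, we have $L/\chi=z+o(1)$.

Put $\theta=\arctan(S/(2\chi))$, which is nondecreasing in time. In calm iterations, (12) gives $T/\|T\|=U\sin\theta-z\cos\theta+o(1)$. Therefore
$$p=\sin^2\theta+o(1),\qquad-2z^\top\Pi v=\sin2\theta+o(1).\tag{13}$$

**The two ends.** Fix a small $\eta>0$. If no counted iteration is calm, then $hN'=o_P(1)$ and we are done. Otherwise, the first calm iteration comes at time $o_P(1/h)$. There $p=o_P(1)$ by Lemma A.1, so $S/\chi=o_P(1)$ by (13). Hence only $o_P(1/h)$ iterations have $S<-\eta\chi$.

By (10) with $m=1$, the expected number with $|S|\le\eta\chi$ is at most $(C\eta+o(1))/h$. The same bound holds for $S>\chi/\eta$ by (11), because (9) eventually forces $\|V\|\ge1/(3\eta)$ there. By Markov's inequality, these three ranges together take at most $\sqrt\eta/h$ iterations, with probability at least $1-C\sqrt\eta-o(1)$.

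**The middle.** It remains to count the consecutive iterations with $\eta\chi\le S\le\chi/\eta$. Here (12) gives $\|T\|/E\ge\eta\chi/2$. Also $\|\Xi\|^2\le\|W\|E^2u$. Put $\bar u=\min(u,\chi/\eta)$. With probability $1-o(1)$, Lemma A.1 shows that all these iterations except possibly the last satisfy
$$\omega\le\frac{16\,\|G\|^2\|W\|\,\bar u}{\eta^2\chi^2}.$$
Conditionally on the past, Cauchy–Schwarz and Lemma A.2 give
$$\mathbb E\big[\|G\|^2\|W\|\bar u\big]\le\frac{Cd}\tau\min\Big(\frac{k\|V\|^2}\tau,\frac\chi\eta\Big)\le C\psi\,\mathbb E\bar u.$$
The values $\bar u$ sum to at most $2\chi/\eta$ over this range. So the bounds on $\omega$ have expected sum $O(\psi/(\eta^3\chi))=o(1)$.

Combining (2) and (13), uniformly over calm $j<i$ in the middle range,
$$\sin^2\theta_i-\sin^2\theta_j=h\sum_{l=j}^{i-1}\sin2\theta_l+o_P(1).$$
These angles lie in a fixed compact subinterval of $(0,\pi/2)$. Partition it into finitely many pieces $[\theta',\theta'']$, and apply the last identity to the first and last calm iterations in each piece. The number of iterations in the piece, multiplied by $h$, is at most
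$$\frac{\sin^2\theta''-\sin^2\theta'}{\min_{[\theta',\theta'']}\sin2\theta}+o_P(1).$$
For a fine enough partition, these fractions sum to less than $\pi/2$.

We conclude that $hN'\le\pi/2+2\sqrt\eta$ with probability at least $1-C\sqrt\eta-o(1)$. For small $\eta$, this forces $N'=N(\varepsilon)$. Letting $\eta\to0$ finishes the proof. ∎

## D Proof of the optimal rate

*Proof of Proposition 3.4.* Let $P_*$ project onto $\operatorname{col}(Y)$. The map $u\mapsto X^\top u$ sends $\operatorname{col}(Y)^\perp$ onto $\operatorname{col}(U)^\perp$, and $\|u\|^2=(X^\top u)^\top\Sigma^{-1}(X^\top u)$. So $(I-P_*)XX^\top(I-P_*)$ has a unit eigenvector $u$ with eigenvalue $1/\psi$. Let $\nu\le Ck/(\tau\psi)$ be given by Lemma A.2(d).

For a rank-$r$ projector $P$ and $Z=(I-P)XG$, define the order-preserving linear map
$$\Phi_P(A)=\mathbb E\big[(I-ZZ^+)A(I-ZZ^+)\big].$$
Take $A=\Phi_{P_*}(uu^\top)$. Jensen's inequality gives $A\succeq(1-\nu)^2uu^\top$. Applying $\Phi_{P_*}$ again gives $\Phi_{P_*}(A)\succeq(1-\nu)^2A$.

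The matrix $A$ vanishes on $\operatorname{col}(Y)$. We claim that it is positive definite on the complement. For nonzero $x\perp\operatorname{col}(Y)$, the quantity $x^\top(I-ZZ^+)u$ is continuous in $\operatorname{col}(Z)$, whose law has full support among the $k$-dimensional subspaces of that complement. It suffices to find one subspace where it is nonzero. If $x^\top u\ne0$, take any subspace perpendicular to $u$. Otherwise, take the span of $x+u$ and $k-1$ vectors perpendicular to both $x$ and $u$. Hence $A\succeq a_0(I-P_*)$ for some $a_0>0$.

Fix a small $\eta>0$. By bounded convergence, $\Phi_P(A)$ is continuous in $P$. So there is $\bar\varepsilon\in(0,1/2]$ such that $\|P-P_*\|^2\le\bar\varepsilon$ implies $\Phi_P(A)\succeq(1-\nu)^2A-\eta I$.

Once $T_i$ has rank $r$, we have $\|P_i-P_*\|^2=\varepsilon_i$. By Theorem 3.2, the event $\varepsilon_j\le\bar\varepsilon$ has positive probability for some $j$. On this event, $\|P_*R_i\|_F^2\le\|R_i\|_F^2/2$ for all $i\ge j$, so $f_i=\operatorname{tr}(R_i^\top AR_i)\ge a_0\|R_i\|_F^2/2>0$. Since $R_{i+1}=(I-ZZ^+)R_i$,
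$$\mathbb E[f_{i+1}\mid T_0,\dots,T_i]\ge\big((1-\nu)^2-2\eta/a_0\big)f_i.$$
Finally, $f_i\le\varepsilon_i\|Y\|_F^2$. Iterating and letting $\eta\to0$ gives $\liminf_i(\mathbb E\,\varepsilon_i)^{1/i}\ge(1-\nu)^2\ge1-2\nu$. ∎
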